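# Exact Optimization of Partition Scan Statistics without Subadditivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a partition scan statistic over all divisions of $n$ data elements into exactly $t$ non-empty parts. Pehlivanian and Neill proved that a convex and subadditive score function has an optimal partitioning that is consecutive in priority order. For scores that are only convex, their guarantee covers partitionings into at most $t$ parts, and the problem with exactly $t$ parts was left unresolved. We remove the subadditivity assumption. Every convex score has an optimal size-$t$ partitioning that is consecutive once its singletons are deleted, and such a partitioning can be computed in $O(n^3t^2)$ time. Earlier algorithms for this problem have an exponent that grows with $t$. The result applies to Bayesian marginal likelihood scores, for which we show that no priority function guarantees a consecutive optimum.

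We also determine exactly when consecutive optima are guaranteed. The Consecutive Partitions Property holds if and only if the score is convex and subadditive. The weak version of the property holds if and only if the positive part of the gain from splitting a set in two is quasi-convex, a condition strictly weaker than convexity. Finally, we prove that $\Omega(n^2)$ evaluations of a general convex score are needed even for $t=3$, so the near-linear algorithms known for subadditive scores cannot be extended.

*Keywords:* partitioning, subset scan, convex maximization, $k$-sets, dynamic programming

## 1 Introduction

Scan statistics locate the parts of a dataset in which observed counts depart from their expected values. Each data element carries a count $x_i$ and a baseline $y_i>0$, and a subset is scored through its total count and total baseline. The spatial scan of Kulldorff (1997) maximizes a Poisson likelihood ratio over circular regions, and the Bayesian scan of Neill et al. (2006) replaces maximized likelihoods by marginal likelihoods. Neill (2012) showed that many scores can be maximized over all subsets after sorting the elements by $x_i/y_i$.

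Pehlivanian and Neill (2023) extended this approach from a subset and its complement to $t$ subsets, with the objective

$$F(P)=\sum_{j=1}^t f\Big(\sum_{i\in S_j}x_i,\ \sum_{i\in S_j}y_i\Big),\qquad P=\{S_1,\dots,S_t\}.$$

Their main theorem says that if $f$ is convex and subadditive, then some optimal partitioning of size $t$ consists of intervals of the sorted data. A dynamic program finds it in $O(n^2t)$ time. If $f$ is only convex, the same holds for the best partitioning of size *at most* $t$, a result that goes back to Chakravarty et al. (1982).

Subadditivity is a real restriction. It holds for the maximum likelihood scores of separable exponential families, but it fails once the relative risks are given a prior distribution. The best partitioning of size at most $t$ may then have a single part. This is of no use when the number of risk strata is prescribed, or when the best stratifications of several sizes are to be compared.

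In this paper we solve the size-$t$ problem for every convex score, in time polynomial in both $n$ and $t$. The solution has two steps. We show that only singleton parts can interrupt the priority order, and we then select the singletons by cutting a three-dimensional lifting of the data with planes. We also replace both sufficient conditions of Pehlivanian and Neill by necessary and sufficient ones, and prove a quadratic lower bound for general convex scores.

## 2 Partition scan statistics

Fix an interval $J\subseteq\mathbb R$ with more than one point, and set
$$\Omega=\{(x,y):y>0,\ x/y\in J\},\qquad \Omega_0=\Omega\cup\{0\}.$$
Both sets are convex cones. Pehlivanian and Neill (2023) take $J=\mathbb R$. Allowing other intervals accommodates scores defined only for positive or non-negative counts.

**Definition 1.** A *score function* is a map $f:\Omega_0\to\mathbb R$ with $f(0)=0$ that is continuous on each wedge $\{0\}\cup\{(x,y):y>0,\ \mu_1\le x/y\le\mu_2\}$, where $\mu_1,\mu_2\in J$.

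The standard *priority function* is $g(x,y)=x/y$. Note that $g(u+v)$ is an average of $g(u)$ and $g(v)$ with positive weights. A *dataset* is a sequence $v_i=(x_i,y_i)\in\Omega$, indexed by $\mathcal V=\{1,\dots,n\}$, with $g(v_1)\le\dots\le g(v_n)$. We use the standard priority function unless another is mentioned.

For $S\subseteq\mathcal V$, write $p_S=\sum_{i\in S}v_i$. A *partitioning of size $t$* divides $\mathcal V$ into $t$ non-empty parts. Our problem is to compute

$$\max_{|P|=t}F(P),\qquad F(P)=\sum_{S\in P}f(p_S),\tag{1}$$

together with a maximizer. Arithmetic operations, comparisons and evaluations of $f$ have unit cost.

For convex $f$, problem (1) belongs to the theory of vector partition problems. Chakravarty et al. (1985) give further sufficient conditions for consecutive optima. Barnes et al. (1992) prove that optimal parts can be taken to have disjoint conic hulls when their cardinalities are free, and disjoint convex hulls when the cardinalities are constrained. The algorithm of Hwang et al. (1999) allows arbitrary cardinality constraints and solves (1) in time $n^{O(t^2)}$; see Onn (2021) for a survey of such bounds. We know of no earlier algorithm for (1) with a general convex score that is polynomial when $t$ is part of the input.

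### 2.1 Partition scan statistics for Bayesian models

Suppose element $i$ has likelihood proportional to $\exp(\theta x_i-\psi(\theta)y_i)$, with $\psi$ strictly convex, and each part draws its own $\theta$ independently from a prior $\pi$. Up to a constant, the log marginal likelihood of $P$ is $F(P)$ with

$$f(x,y)=\log\int e^{\theta x-\psi(\theta)y}\,d\pi(\theta).\tag{2}$$

We assume that the integral is finite on $\Omega$. Then $f$ is convex by Hölder's inequality. On a triangle with vertices $0,p,q\in\Omega_0$, the integrand is bounded by the sum of its values at the vertices, so $f$ is a score function by dominated convergence.

For Gaussian data with a standard normal prior, and for Poisson data with a Gamma$(a,b)$ prior on the relative risk, (2) becomes respectively

$$\frac{x^2}{2(1+y)}-\frac12\log(1+y)\qquad\text{and}\qquad\log\frac{b^a\,\Gamma(a+x)}{\Gamma(a)\,(b+y)^{a+x}}.$$

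## 3 The Almost Consecutive Partitions Property

Write $[l,r]$ for the set of indices $\{l,\dots,r\}$. The *span* of a part $S$ is $[\min S,\max S]$. A partitioning is *consecutive* if each part equals its span. We recall the two properties introduced by Pehlivanian and Neill (2023).

**Definition 2.** $F$ satisfies the *consecutive partitions property* (CPP) if, for every dataset and every $t\le n$, some maximizer of $F$ among partitionings of size $t$ is consecutive. It satisfies the *weak* property (WCPP) if the same holds among partitionings of size at most $t$.

They observe that convexity does not imply CPP. For $f=x^4/y$ and the data $(8,8),(2,1),(9,3)$, the best partitioning of size 2 is $\{\{1,3\},\{2\}\}$. Here a singleton interrupts a larger part, and we will see that this is the only obstruction.

**Definition 3.** A *core* is a part with at least two elements. A partitioning is *almost consecutive* if its cores have pairwise disjoint spans. $F$ satisfies the *almost consecutive partitions property* (ACPP) if, for every dataset and every $t\le n$, some maximizer in (1) is almost consecutive.

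These properties are unchanged if we only consider datasets with distinct priorities. Indeed, every dataset is a limit of such datasets, $F$ is continuous in the data, and there are finitely many partitionings.

For $T\in\Omega$, define a convex set and two functions on it:

$$D_T=\Omega_0\cap(T-\Omega_0),\qquad \bar f_T(p)=f(p)+f(T-p),\qquad G_T(p)=\max\{\bar f_T(p)-f(T),\,0\}.$$

We call $G_T$ the *splitting gain*. It is the improvement available from an optional split of a set with total $T$ into sets with totals $p$ and $T-p$. Our main results are the following three theorems.

**Theorem 1.** *Let $f$ be a convex score function. Then:*

*(i) $F$ satisfies ACPP.*

*(ii) Optimal partitionings of all sizes $1,\dots,t$ can be computed deterministically in $O(n^3t^2)$ time and $O(n^2t)$ space, using only values of $f$.*

**Theorem 2.** *For any score function $f$, the following are equivalent:*

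*(a) $F$ satisfies WCPP.*

*(b) The condition defining WCPP holds for $t=2$ and $n\le4$.*

*(c) For every $T\in\Omega$, the splitting gain $G_T$ is quasi-convex on $D_T$.*

**Theorem 3.** *For any score function $f$, the following are equivalent:*

*(a) $F$ satisfies CPP.*

*(b) The condition defining CPP holds for $t=2$ and $n=3$.*

*(c) $f(x,y)=y\,\phi(x/y)$ on $\Omega$, for a convex function $\phi$ on $J$.*

*(d) $f$ is convex and subadditive.*

The implications (c)$\Rightarrow$(d)$\Rightarrow$(a) in Theorem 3 are those of Pehlivanian and Neill (2023), and the case $t=2$ of Theorem 1(i) follows from their Proposition 1(ii). The main content of Theorem 1 is part (ii), since exponentially many almost consecutive partitionings remain as candidates.

We first apply these results to the Bayesian scores and to the rational scores.

**Corollary 1.** *Let $f$ be given by (2), where the support of $\pi$ has at least three points. Then CPP fails for every priority function, but (1) can be solved in $O(n^3t^2)$ time.*

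*Proof.* On the interior of $\Omega$, the Hessian of $f$ is the posterior covariance matrix of $(\theta,-\psi(\theta))$. It is positive definite, because no three points on the graph of $\psi$ are collinear. Apply Proposition 4 below and Theorem 1. □

**Corollary 2.** *Let $J=(0,\infty)$ and $f=x^\alpha y^{-\beta}$, with $\alpha>\beta>0$. If $\alpha-\beta<1$, then WCPP fails. If $\alpha-\beta=1$, then CPP holds. If $\alpha-\beta>1$, then WCPP and ACPP hold, but CPP fails for every priority function.*

*Proof.* In the first case $G_T(T/2)=(2^{1-\alpha+\beta}-1)f(T)>0=G_T(0)=G_T(T)$, so Theorem 2(c) fails. In the second case Theorem 3(c) holds with $\phi(q)=q^\alpha$. In the third case the Hessian has a positive diagonal and determinant $\alpha\beta(\alpha-\beta-1)x^{2\alpha-2}y^{-2\beta-2}>0$. Apply Theorems 1 and 2 and Proposition 4. □

## 4 Geometric proofs of the partition properties

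We begin with an exchange argument.

**Theorem 1(i).** *If $f$ is convex, then $F$ satisfies ACPP.*

*Proof.* We may assume that the priorities are distinct. We may also assume that $f$ is strictly convex, by replacing it with $f(v)+\varepsilon\|v\|^2$ and letting $\varepsilon\to0$.

Suppose an optimal partitioning has cores $A,B$ with intersecting spans, where $\min A<\min B$. Put $i=\min A$, $j=\min B$ and $k=\max A$, so that $i<j<k$. Then $v_j=\alpha v_i+\beta v_k$ with $\alpha,\beta>0$, and hence

$$p_A=\frac{\alpha(p_A-v_i)+\beta(p_A-v_k)+(p_A+v_j)}{\alpha+\beta+1}.$$

Let $T=p_A+p_B$. By strict convexity, $\bar f_T$ is larger at one of $p_A-v_i$, $p_A-v_k$, $p_A+v_j$ than at $p_A$. Each of these points results from moving one element between $A$ and $B$. Both are cores, so the move leaves $t$ non-empty parts. This contradicts optimality. □

The necessity parts of Theorems 2 and 3 use an elementary observation.

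**Proposition 1.** *Let $\Sigma$ be a subset of the real interval $[0,1]$ that contains $1$ and $[0,\varepsilon)$ for some $\varepsilon>0$. Suppose $s-\delta\in\Sigma$ whenever $s,\delta\in\Sigma$ and $0<\delta<s$. Then $\Sigma=[0,1]$.*

*Proof.* Given $0<s<1$, choose an integer $N$ with $\delta=(1-s)/N<\varepsilon$. Starting from $1$, subtract $\delta$ a total of $N$ times. □

Fix $T\in\Omega$. Call $(p,q)$ a *chain* if $p$, $q-p$ and $T-q$ lie in $\Omega_0$ and the non-zero vectors among them, in this order, have non-decreasing priority.

**Proposition 2.** *Assume condition (b) of Theorem 2. Let $c>f(T)$ and $L=\{p\in D_T:\bar f_T(p)<c\}$. Then:*

*(i) If $p,q\in L$ and $(p,q)$ is a chain, the segment from $p$ to $q$ lies in $L$.*

*(ii) $L$ is convex.*

*Proof.* Note that $0,T\in L$ and $L=T-L$.

(i) Let $w=q-p$, which we may assume is non-zero, and let $\Sigma=\{s\in[0,1]:p+sw\in L\}$. This set contains $1$, and by continuity it contains some $[0,\varepsilon)$. Take $s,\delta\in\Sigma$ with $0<\delta<s$, and consider

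$$p,\qquad \delta w,\qquad (s-\delta)w,\qquad (1-s)w+(T-q).$$

After zero vectors are deleted, this is an ordered dataset with at most four elements and total $T$. Its prefix sums $p$, $p+\delta w$, $p+sw$ and $T$ lie in $L$. Thus every consecutive partitioning of size at most 2 scores less than $c$, and by (b) so does every partitioning of size 2. Grouping the first and third vectors gives $p+(s-\delta)w\in L$. Proposition 1 now gives $\Sigma=[0,1]$.

(ii) A shear $(x,y)\mapsto(x-\mu y,y)$ shifts all priorities equally, so we may assume $T=(0,Y)$. Let $L^-=L\cap\{x\le0\}$ and $L^+=L\cap\{x\ge0\}$.

For $p\in L^-$, both $(0,p)$ and $(p,T)$ are chains. By (i), each point $p'$ of the segment from $0$ to $p$ lies in $L^-$, and then so does the segment from $p'$ to $T$. Hence the triangle $\Delta_p=\operatorname{conv}\{0,p,T\}$ lies in $L^-$.

Now take $p,q\in L^-$. If $p\in\Delta_q$ or $q\in\Delta_p$, the segment between them lies in $L^-$. Otherwise neither point is $0$ or $T$, and we may assume that their second coordinates satisfy $0<p_y\le q_y<Y$. The conditions $p\notin\Delta_q$ and $q\notin\Delta_p$ then read

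$$g(p)<g(q),\qquad g(T-p)<g(T-q).$$

These inequalities are incompatible with $p_y=q_y$, so $w=q-p$ has positive second coordinate. Since $q=p+w$ and $T-p=w+(T-q)$, the averaging property of $g$ gives $g(p)<g(w)<g(T-q)$. In particular $w\in\Omega$, and $(p,q)$ is a chain. By (i), the segment again lies in $L^-$.

So $L^-$ is convex, as is $L^+=T-L^-$. A segment from a point of $L^-$ to a point of $L^+$ meets the segment from $0$ to $T$, which lies in both sets. Therefore $L$ is convex. □

We can now prove the two characterizations.

**Theorem 2.** *WCPP, its restriction to $t=2$ and $n\le4$, and quasi-convexity of every $G_T$ are equivalent.*

*Proof.* Clearly (a) implies (b). Under (b), each set $\{G_T<\gamma\}$ is empty if $\gamma\le0$, and is convex by Proposition 2 if $\gamma>0$. This gives (c).

Assume (c), and first let $t=2$ and $T=p_{\mathcal V}$. The elements on which a given linear functional is positive form a prefix or a suffix of the dataset. Hence every $p_S$ lies in the convex hull of the prefix and suffix sums, including $0$ and $T$ (Pehlivanian and Neill, 2023, Proposition 1(i)). Since $G_T$ is quasi-convex and $G_T(p)=G_T(T-p)$, the maximum of $G_T(p_S)$ is attained at a prefix. So some optimal partitioning of size at most 2 is consecutive.

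For general $t$ we use the uncrossing argument of Chakravarty et al. (1982). Among the optimal partitionings of size at most $t$, choose one that minimizes the total cardinality of the spans. If it is not consecutive, two parts $A,B$ have intersecting spans. Apply the case $t=2$ to the dataset indexed by $A\cup B$. This replaces $A,B$ by one or two parts without lowering the score. The new spans are disjoint and lie in the union of the old ones, so their total cardinality is smaller, a contradiction. □

**Theorem 3.** *CPP, its restriction to $t=2$ and $n=3$, the form $f=y\phi(x/y)$ with $\phi$ convex, and convexity together with subadditivity are equivalent.*

*Proof.* Clearly (a) implies (b). Condition (b) says that every ordered triple satisfies

$$f(v_2)+f(v_1+v_3)\le\max\{f(v_1)+f(v_2+v_3),\ f(v_1+v_2)+f(v_3)\}.\tag{3}$$

Taking $v_2=\varepsilon v_1$ and letting $\varepsilon\to0$ shows that $f$ is subadditive.

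Fix $T\in\Omega$ and let $h(s)=\bar f_T(sT)$ for $0\le s\le1$. Subadditivity gives $h\ge f(T)=h(0)=h(1)$. Applying (3) to $\delta T$, $(s-\delta)T$, $(1-s)T$ gives
$$h(s-\delta)\le\max\{h(\delta),h(s)\},\qquad 0<\delta<s<1.$$
This also holds for $s=1$, because $h(1-\delta)=h(\delta)$. By Proposition 1, $\{h<c\}=[0,1]$ for every $c>f(T)$, so $h$ is constant.

Thus $f$ is additive along each ray. Being continuous, it is positively homogeneous. A positively homogeneous subadditive function is convex, so (c) holds with $\phi=f(\cdot,1)$.

If (c) holds, then $f$ is the perspective of a convex function. It is therefore convex and positively homogeneous, and (d) follows.

Finally, assume (d). Each $G_T$ is convex, so Theorem 2 gives a consecutive optimum of size at most $t$. Split its intervals until there are exactly $t$. By subadditivity the score does not decrease, which proves (a). □

### 4.1 Further characterization of the three properties

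We now show that Theorem 1(i) cannot be strengthened, either by narrowing the family of partitionings or by changing the priority function.

**Proposition 3.** *Let $J=\mathbb R$ and $f=x^2/y+y^2$. Every almost consecutive partitioning is the unique optimum of its size for some dataset.*

*Proof.* The case $t=n$ is trivial. Otherwise let $P$ have cores $B_1,\dots,B_m$, from left to right, and let $K$ be the set of remaining indices, so that $t=m+|K|$. Divide $\mathcal V$ into intervals $I_j\supseteq B_j$. For $i\in I_j$, put $v_i=(Mj,1)$ if $i\in B_j$, and $v_i=\eta(Mj,1)$ otherwise.

At $\eta=0$, the score of a partitioning depends only on its restriction to $\mathcal V\setminus K$. The terms $x^2/y$ sum to a constant minus $M^2$ times the within-part sum of squares of the labels $j$. For large $M$, the best restriction therefore refines $\{B_1,\dots,B_m\}$. Among these refinements, the terms $y^2$ are uniquely maximized by $\{B_1,\dots,B_m\}$ itself.

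A size-$t$ partitioning with this restriction has $|K|$ further parts contained in $K$, so it equals $P$. By continuity, $P$ remains the unique optimum for small $\eta>0$. □

**Proposition 4.** *Suppose $f$ is twice continuously differentiable, with positive definite Hessian, on the interior of $\Omega$. Then CPP fails for every priority function $g:\Omega\to\mathbb R$.*

*Proof.* Fix an interior point $u$. Strict convexity gives $f(u)+f(4u)>f(2u)+f(3u)$, and $\nabla f$ is an open map by the inverse function theorem. We can therefore choose $z_1,z_2,z_3$ near $4u$ such that each $z_j-2u$ is interior to $\Omega$,
$$f(u)+f(z_j)>f(ku)+f(z_j-(k-1)u)\qquad(k=2,3),$$
and the vectors $b_j=\nabla f(u)-\nabla f(z_j)$ are non-zero with distinct directions $d_j=b_j/\|b_j\|$.

Put $u_i=u+\eta d_i$ for small $\eta>0$. Let $\mathcal D_j$ consist of $u_1,u_2,u_3$ and a fourth element that makes the total $z_j+u$. By the displayed inequality, an optimal size-2 partitioning of $\mathcal D_j$ separates one $u_i$ from the other three elements. Its score is
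$$f(u)+f(z_j)+\eta\,b_j\cdot d_i+o(\eta),$$
which is uniquely maximized at $i=j$.

Now sort $u_1,u_2,u_3$ by $g$, and let $u_j$ be the middle one. The unique optimum for $\mathcal D_j$ is not consecutive. □

Theorem 2 covers more than the convex scores. Any superadditive score has $G_T=0$. For an example that is neither convex nor superadditive, take $J=\mathbb R$ and
$$f=x^2/y+h(y),\qquad h(y)=5y^4-20y^3+28y^2,\qquad h''(y)=60(y-1)^2-4.$$
Convexity fails at $(0,1)$, and $f(x,1)+f(-x,1)>f(0,2)$ for large $x$.

To verify condition (c), let $T=(X,Y)$ and $u=y(Y-y)$ for $0<y<Y$. Integrating $h''(s+s')$ over $[0,y]\times[0,Y-y]$ gives

$$H(y):=h(Y)-h(y)-h(Y-y)=u\Big[60\Big(\big(\tfrac Y2-1\big)^2+\tfrac{y^2+(Y-y)^2}{12}\Big)-4\Big]\ge\big(\tfrac{60}{7}-4\big)u>4u.$$

Also $H''\le8$. For $\gamma\ge0$, put $E=\gamma+H$. The set $\{G_T\le\gamma\}$ is given by $|x-yX/Y|\le\sqrt{uE/Y}$, and it is convex because

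$$\frac{(\sqrt{uE})''}{\sqrt{uE}}=\frac12\Big(\frac{u''}{u}+\frac{E''}{E}\Big)-\frac14\Big(\frac{u'}{u}-\frac{E'}{E}\Big)^2\le\frac12\Big(-\frac2u+\frac{8}{4u}\Big)=0.$$

## 5 Efficient optimization over almost consecutive partitionings

Throughout this section $f$ is convex and $n\ge4$. For $t<n$ there are at least $\binom n{t-1}$ almost consecutive partitionings, and by Proposition 3 none can be discarded on the basis of the ordering alone. We reduce the search to a problem on single intervals, and then solve that problem geometrically.

For an interval $I=[l,r]$ and a proper subset $K\subset I$, let

$$\Phi(I,K)=f(p_I-p_K)+\sum_{i\in K}f(v_i).$$

This is the score obtained by making the elements of $K$ singletons and keeping the rest of $I$ together. For $0\le k\le\min(t-1,r-l)$, let $W(l,r,k)$ be the maximum of $\Phi(I,K)$ over $|K|=k$.

Set $F^*(0,0)=0$, and $F^*(r,s)=-\infty$ if exactly one of $r,s$ is zero. For $r,s\ge1$, define

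$$F^*(r,s)=\max_{1\le l\le r}\ \max_{0\le k\le\min(s-1,\,r-l)}\big\{F^*(l-1,s-1-k)+W(l,r,k)\big\}.\tag{4}$$

Every finite $F^*(n,s)$ is the score of a size-$s$ partitioning. Conversely, an almost consecutive partitioning can be cut into intervals that each contain one core, or into one-element intervals if it has no core. By Theorem 1(i), $F^*(n,s)$ is thus the optimal score for size $s$. Given $W$, the recursion takes $O(n^2t^2)$ time.

To compute $W$, lift the data to the points $w_i=(x_i,y_i,f(v_i))\in\mathbb R^3$, and write $w_K=\sum_{i\in K}w_i$. We remove degeneracies by a symbolic perturbation in the manner of Emiris and Canny (1995):
$$\tilde w_i=w_i+\varepsilon(i,i^2,i^3).$$
The orientation determinant of four perturbed points is a cubic in $\varepsilon$ whose leading coefficient is a non-zero Vandermonde determinant. Hence, for all small $\varepsilon>0$, no four perturbed points are coplanar. Their orientation is the sign of the lowest-order non-zero coefficient, which takes constant time to find. Scores are always computed from the unperturbed data.

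**Definition 4.** An *oriented triple* $\tau$ consists of three indices and one of the two open half-spaces bounded by the plane through their perturbed points. Let $A(\tau)$ be the set of indices whose perturbed points lie in that half-space. We call $\tau$ *shallow in $I$* if its three indices lie in $I$ and $|A(\tau)\cap I|<t$.

**Proposition 5.** *Let $I=[l,r]$ have at least four elements. Then:*

*(i) Each $W(l,r,k)$ is attained at a set $K=(A(\tau)\cap I)\cup Z$, where $\tau$ is shallow in $I$ and $Z$ is a subset of its three indices.*

*(ii) At most $2e(t+1)^2|I|$ oriented triples are shallow in $I$.*

*Proof.* (i) Let $\mathcal C=\operatorname{conv}\{w_K:K\subset I,\ |K|=k\}$. The function $(p,z)\mapsto f(p_I-p)+z$ is convex on $\mathcal C$ and equals $\Phi(I,K)$ at $w_K$. It is therefore maximized at a vertex. Choose a non-zero linear functional $\lambda$ that is maximized over $\mathcal C$ only at this vertex.

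Let $K$ consist of $k$ indices of $I$ with the largest values of $\lambda(\tilde w_i)$. There are finitely many $k$-element subsets, so for small $\varepsilon$ this $K$ also maximizes $\lambda(w_K)$. Thus $w_K$ is the chosen vertex, and $K$ attains $W(l,r,k)$.

Consider the affine functions on $\mathbb R^3$ that are non-negative at $\tilde w_i$ for $i\in K$ and non-positive at $\tilde w_i$ for $i\in I\setminus K$. They form a polyhedral cone in $\mathbb R^4$. The cone is non-zero, since it contains $\lambda$ minus a suitable constant. It is pointed, since four of the points are affinely independent. So it has an extreme ray, on which three of the constraints are tight.

Let $\tau$ consist of these three indices and the half-space on which a generator of the ray is positive. No other perturbed point lies on the bounding plane, so $K$ has the stated form. Moreover $|A(\tau)\cap I|\le k<t$.

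(ii) This is the sampling argument of Clarkson and Shor (1989). Form $R\subseteq I$ by keeping each index independently with probability $\rho=1/(t+1)$. At most $2|R|$ oriented triples have their indices in $R$ and satisfy $A(\tau)\cap R=\emptyset$. This is immediate for $|R|\le3$. Otherwise such triples are facets of a 3-polytope with at most $|R|$ vertices, and Euler's formula applies.

Each shallow triple has these two properties with probability at least $\rho^3(1-\rho)^t\ge\rho^3/e$. If there are $N$ shallow triples, taking expectations gives $N\rho^3/e\le2\rho|I|$. □

A triple with indices $a<b<c$ that is shallow in some interval is also shallow in $[a,c]$. We can list these triples quickly.

**Proposition 6.** *For fixed $a$ and $c\ge a+2$, the oriented triples with indices $a<b<c$ that are shallow in $[a,c]$ can be listed in $O(nt)$ time.*

*Proof.* Project along the line through $\tilde w_a$ and $\tilde w_c$, so that this line becomes the origin of a plane. The points indexed strictly between $a$ and $c$ become non-zero vectors, no two of which are parallel.

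The line spanned by the image of $\tilde w_{a+1}$ divides the other vectors into two classes. Each class lies in an open half-plane and is linearly ordered by angle. Both class membership and angular comparisons are orientation tests.

The plane through $\tilde w_a,\tilde w_b,\tilde w_c$ separates the predecessors of $b$ in its class from its successors. So in a shallow triple, either $b=a+1$, or $b$ is among the first $t$ or last $t$ members of its class. These at most $4t+1$ candidates are found by $O(t)$ linear scans. Both orientations of each candidate are then tested in $O(n)$ time. □

**Algorithm 1** Optimization over almost consecutive partitionings

```
# Interval scores
Compute prefix sums of the data and the lifted points
Fill W(l,r,k) by enumeration when r − l ≤ 2; set other entries to −∞
for each pair a, c with c ≥ a + 2 do
  for each oriented triple τ on a < b < c that is shallow in [a,c] do
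    for l = a, a−1, ..., 1, while τ is shallow in [l,c] do
      for r = c, c+1, ..., n, while τ is shallow in [l,r] do
        for each Z ⊆ {a,b,c} do
          K = (A(τ) ∩ [l,r]) ∪ Z        # stored only as (|K|, w_K)
          if |K| ≤ min(t−1, r−l) and Φ([l,r],K) > W(l,r,|K|) then
            W(l,r,|K|) = Φ([l,r],K), and record (τ,Z)

# Dynamic program
Compute F*(r,s) by (4) for r ≤ n and s ≤ t, recording each maximizer (l,k)

# Recovery
For each s ≤ t, trace back from F*(n,s), rebuilding each K from its (τ,Z)
```

**Theorem 1(ii).** *Algorithm 1 returns optimal partitionings of all sizes $1,\dots,t$ in $O(n^3t^2)$ time and $O(n^2t)$ space.*

*Proof.* The count $|A(\tau)\cap I|$ is non-decreasing as $I$ grows. Hence the loops visit exactly the pairs $(\tau,I)$ with $\tau$ shallow in $I$, once each. Every set $K$ used in an update is feasible, so the table $W$ is correct by Proposition 5(i). Recursion (4) then gives the optima.

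By Proposition 6, listing the triples takes $O(n^3t)$ time in total. The same scans give the cardinality and lifted sum of each $A(\tau)\cap[a,c]$. We maintain these two quantities for $[l,c]$ in the loop over $l$, and for $[l,r]$ in the loop over $r$. Each extension takes one orientation test, so each visit takes constant time. By Proposition 5(ii), there are $O(nt^2)$ visits for each of the $O(n^2)$ intervals.

The recursion takes $O(n^2t^2)$ time, and recovery takes $O(n)$ time for each size. The tables have $O(n^2t)$ entries of constant size. □

The closest earlier algorithms concern one-dimensional $k$-means with outliers. Dupin and Nielsen (2023) established an ordering property for the retained points. Yu and Jin (2026) use it in an interval recursion of the same form as (4), and compute their interval costs in $O(n^4)$ time by sweeping a scalar cluster center. Their problem has a quadratic loss and prescribed bounds on the number of exclusions. In ours, the singletons arise from the requirement that parts be non-empty, and a general convex score has no scalar center to sweep. That a single entry of $W$ can be computed in polynomial time also follows from convex matroid optimization (Onn, 2003). Propositions 5 and 6 allow that work to be shared among all intervals.

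## 6 Limits on efficient optimization

Convexity cannot be weakened to WCPP in Theorem 1(ii), unless P $=$ NP. The score $f(x,y)=-\operatorname{dist}(y,\mathbb Z)$ is superadditive, so it satisfies WCPP. If the baselines sum to 2, a size-2 partitioning has score zero exactly when both parts have total baseline 1. Deciding whether one exists is the NP-complete Partition problem (Karp, 1972).

Within the convex class, there is also a provable cost to dropping subadditivity. For the Gaussian and Poisson maximum likelihood scores, the interval scores satisfy a Monge inequality (Grønlund et al., 2018), so the algorithm of Chi and Lian (2026) solves (1) in $O(n\log n)$ time. No such bound holds for general convex scores.

**Theorem 4.** *Let $J=\mathbb R$, and let $n\ge5$ be odd. Suppose a randomized algorithm accesses $f$ only through evaluations and, for every convex score and every dataset of size $n$, returns an optimal partitioning of size 3 with probability at least $2/3$. Then it makes at least $(n-1)^2/6-1$ evaluations in the worst case. The same holds for partitionings of size at most 3.*

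*Proof.* We construct a score under which quadratically many partitionings nearly tie, and then favor one of them by a local change. Write $n=2m+3$, and put
$$Q(l)=6l+2l^2+2(m-l)+2(m-l)^2,\qquad c_i=Q(i-1)-Q(i),$$
so that $c_i-c_{i+1}=8$.

The dataset has three *anchors* $(-2,1),(0,1),(2,1)$, together with *left elements* $(-1-c_i/M,1)$ and *right elements* $(1+c_i/M,1)$ for $1\le i\le m$. Asymptotic notation below refers to $M\to\infty$ with $m$ fixed. Define

$$\sigma(x,y)=\max\{-x-y,\ 0,\ x-y\},\qquad f_0(v)=M\sigma(v)+\|v\|^2.$$

For $0\le l,r\le m$, define

$$z_{lr}=(0,1)+(m-l)(-1,1)+(m-r)(1,1),\qquad f_{lr}(v)=f_0(v)+\max\{0,\tfrac14-\|v-z_{lr}\|^2\}.$$

Each $f_{lr}$ is a convex score, because it vanishes at $0$ and $f_{lr}-M\sigma$ is the maximum of $\|v\|^2$ and an affine function. It differs from $f_0$ only on the disc of radius $1/2$ about $z_{lr}$, and these discs are disjoint.

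Call a partitioning of size at most 3 *admissible* if it separates the anchors, puts no left element with the right anchor, and puts no right element with the left anchor. When each $c_i/M$ is replaced by zero, the sum of $\sigma$ over the parts is an integer that is at most 2. It equals 2 only if, within each part, one of the three linear forms attains $\sigma$ at every element. This forces admissibility. So an inadmissible partitioning scores at most $M+O(1)$ under each $f_{lr}$.

In an admissible partitioning, let $S\subseteq[1,m]$ index the left elements placed with the left anchor, and define $S'$ likewise on the right. Since $(-1,1)$ and $(1,1)$ are orthogonal, its score under $f_0$ is

$$2M+11+\Big(Q(|S|)+\sum_{i\in S}c_i\Big)+\Big(Q(|S'|)+\sum_{i\in S'}c_i\Big)+o(1).$$

Each bracket equals $Q(0)$ if its index set is an initial segment of $[1,m]$, and is at most $Q(0)-8$ otherwise.

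The sum of the middle part tends to $z_{|S||S'|}$. The sums of the outer parts avoid all the discs, since $|x|-y$ tends to 1 there and is at most $-1$ at every center. Passing from $f_0$ to $f_{lr}$ therefore adds $\frac14+o(1)$ if $(|S|,|S'|)=(l,r)$, and nothing otherwise. For large $M$, the unique optimum under $f_{lr}$ thus has $S=[1,l]$ and $S'=[1,r]$, in both versions of the problem.

Now fix the random choices of an algorithm that makes at most $q$ evaluations, and run it on $f_0$. It touches at most $q$ discs. It returns the same answer for every $f_{lr}$ whose disc is untouched, and that answer is correct for at most one of them. So it succeeds on at most $q+1$ of the $(m+1)^2$ scores. Averaging over the random choices gives $q+1\ge\frac23(m+1)^2=(n-1)^2/6$. □

## 7 Conclusions

Convexity alone is enough to maximize a partition scan statistic exactly, for any prescribed number of parts, in polynomial time. Among convex scores, subadditivity is precisely the condition under which singletons never need to interrupt the priority order, and the scores satisfying CPP are exactly the perspectives of convex functions. For partitionings of size at most $t$, the exact condition is quasi-convexity of the splitting gain. Failures of CPP and WCPP are always visible on three and four data elements, respectively.

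The main question left open is the running time. For $t=3$, our bounds leave a gap between $\Omega(n^2)$ and $O(n^3)$. Algorithm 1 solves every interval problem in full, including many that cannot contribute to the optimum, so there may be room for improvement. We have also not addressed minimum part sizes greater than one, or spatial constraints on the parts.
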